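# Conditional Screening of Shape and Tree Responses: No Function of the Distance Is a Kernel, but Ball Covariance Controls Wasserstein Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic screening with a shape-valued response needs a dependence measure that can be computed from distances between shapes. Distance covariance requires negative type, and the usual remedy when this fails is to transform the distance. We prove that on many standard response spaces no such remedy exists. On Kendall's space of three-dimensional shapes with at least four landmarks, every continuous function of the Procrustes distance that is positive definite or conditionally negative definite is constant. The same holds for size-and-shape spaces, elastic shapes of planar curves, Bures–Wasserstein and Wasserstein spaces of dimension at least two, phylogenetic trees with at least five leaves, and all Euclidean orbit spaces with an ambiguous alignment. Every transformation of the distance therefore misses some active genotype. In contrast, the conditional ball covariance between a genotype and a response in a bounded doubling space is at least a fixed power of their Wasserstein dependence, whatever the joint law. On planar shape space of dimension $d$, the best power lies between $3d-3$ and $3d$.

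**Keywords:** Conditional ball covariance; Negative type; Positive definite kernel; Shape space; Strong screening.

## 1. Introduction

Imaging genetics asks which of many single nucleotide polymorphisms (SNPs) affect an anatomical shape once age and diagnosis are accounted for. Shapes are defined only up to alignment, so the data often reach the statistician as a matrix of distances. Gao et al. (2025) screen SNPs against the outline of the corpus callosum with a conditional version of ball covariance (Pan et al., 2020). One advantage they claim over conditional distance correlation (Wang et al., 2015; Wen et al., 2018) is that the latter needs a response space of strong negative type (Lyons, 2013). Two questions decide how real this advantage is.

The first is whether the obstacle can be removed by transforming the distance. Sometimes it can. For planar landmark shapes, such as the outlines just mentioned, the sine of the Procrustes distance is a Euclidean distance and yields valid kernels (Jayasumana et al., 2013). Known negative results mostly concern one parametric family. Feragen, Lauze and Hauberg (2015) treated Gaussian and Laplace kernels that are valid at all bandwidths. Da Costa, Mostajeran and Ortega (2023) and S. Li (2023) excluded every Gaussian bandwidth on several compact spaces. Z. Li (2026) studied Matérn kernels on positive definite matrices, and Venet (2016) excluded all powers of the distance on cylinders. Results about arbitrary functions are known for some normed spaces (Misiewicz, 1989; Zastavnyi, 1993). For Wasserstein space over $\mathbb R^3$ there are strong non-embedding theorems (Andoni, Naor and Neiman, 2018). To our knowledge, the question has been open for spatial shapes and for trees.

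The second question is how much dependence ball covariance is certain to detect. Existing theorems say that it, or a related distance-profile statistic, vanishes only under independence, subject to conditions on the joint law (Wang et al., 2024; Chen and Dubey, 2024; Zhou and Müller, 2025). They give no lower bound. The screening theorem of Gao et al. (2025) therefore has to assume that the screening utility itself is large for every active variable.

This article answers the first question, and answers the second for genotype predictors. We identify two local geometric patterns, each of which forces every continuous positive definite function of the distance to be constant, and we find them in the standard spaces of shapes, covariance matrices and trees. We then prove a distribution-free lower bound for conditional ball covariance in terms of Wasserstein distance. On spatial shapes and on trees, ball covariance thus has a guarantee that no distance covariance built from a transformed distance can have.

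Our proofs borrow three ideas. Averaging a radial kernel along a line makes it smoother at the origin; this device is classical for norm-dependent kernels and is close to Venet's cylinder argument. The proof of Theorem 3 is a quantitative form of the covering arguments showing that balls determine measures (see van Delft and Blumberg, 2024). The passage from kernel norms to Wasserstein distance follows the smoothing method of Vayer and Gribonval (2023) and Modeste and Dombry (2024).

Section 2 fixes notation and formulates the problem. Section 3 states the main theorems, Section 4 applies them to screening, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notations

Let $(\mathcal Y,\rho)$ be a Polish space and $\bar B(y,r)$ a closed ball. Write $W_1(\alpha,\beta)=\sup_g\int g\,d(\alpha-\beta)$, where $g$ ranges over the 1-Lipschitz functions.

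**Definition 1.** A continuous $\phi:[0,\infty)\to\mathbb R$ is *admissible* on $\mathcal Y$ if
$$\sum_{i,j}c_ic_j\,\phi(\rho(y_i,y_j))\le0$$
for all finite families $y_i\in\mathcal Y$ and $c_i\in\mathbb R$ with $\sum_ic_i=0$. It is *trivial* if $\phi(\rho(\cdot,\cdot))$ is constant.

Negative type means that $\phi(r)=r$ is admissible. If $f$ is continuous and $f(\rho)$ is a positive definite kernel, then $-f$ is admissible.

We consider the following response spaces.

* **Kendall's shape space** $\Sigma_m^k$ of $k$ landmarks in $\mathbb R^m$ (Kendall, 1984). Its points are represented by $m\times(k-1)$ matrices of unit Frobenius norm, and $\cos\rho(A,A')=\max_{O\in SO(m)}\operatorname{tr}(OA'A^\top)$.
* **Size-and-shape space.** The norm constraint is dropped, and $\rho(A,A')=\min_{O\in SO(m)}\|A-OA'\|$.
* **Elastic shape space** of open planar curves of unit length (Srivastava et al., 2011). A curve is represented by its square-root velocity $f$, a unit vector of $L^2([0,1],\mathbb R^2)$. Then $\cos\rho(f,f')=\sup\int\langle f,O(f'\circ\Gamma)\rangle\dot\Gamma^{1/2}$, the supremum being over rotations $O$ and increasing diffeomorphisms $\Gamma$ of $[0,1]$.
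* **Bures–Wasserstein space** of $m\times m$ covariance matrices, with $\rho^2(S,S')=\operatorname{tr}\{S+S'-2(S^{1/2}S'S^{1/2})^{1/2}\}$, and the **quadratic Wasserstein space** over $\mathbb R^m$.
* **Tree space** of rooted phylogenetic trees (Billera, Holmes and Vogtmann, 2001).
* **Orbit spaces** $\mathbb R^N/H$, with $H$ a compact subgroup of $O(N)$ and $\rho(x,y)=\min_{h\in H}|x-hy|$.

An orbit space has an *ambiguous alignment* if, for some unit vectors $x,y$, two maximizers $h_1,h_2$ of $\langle x,hy\rangle$ satisfy $h_2\notin H_xh_1H_y$. Here $H_x$ is the stabilizer of $x$. The condition says that two optimal alignments differ by more than symmetries of the two objects.

### 2.2. Problem formulation

Let $Y\in\mathcal Y$ be the response, $Z$ the conditioning variable, and $X$ a Euclidean predictor with at most $q$ values. For a SNP, $q=3$. Given $Z$, write $\pi_x$ for the probability of $X=x$, $\nu$ for the law of $Y$, and $\nu_x$ for the law of $Y$ given also $X=x$. Put $\Xi=\mu_{XY|Z}-\mu_{X|Z}\otimes\mu_{Y|Z}$. The conditional ball covariance is
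$$\mathcal V^2(X,Y|Z)=\iint\Xi\big(\bar B(x,|x-x'|)\times\bar B(y,\rho(y,y'))\big)^2\,\mu_{XY|Z}(dx,dy)\,\mu_{XY|Z}(dx',dy').$$
Its competitors have the form
$$\mathcal K_{\ell,\phi}(X,Y|Z)=\iint\ell(x,x')\,\phi(\rho(y,y'))\,\Xi(dx,dy)\,\Xi(dx',dy').$$
This family contains conditional distance covariance and the Hilbert–Schmidt criterion of every continuous radial kernel on $\mathcal Y$. We measure the true effect of $X$ by the *Wasserstein dependence*
$$\mathcal W(X,Y|Z)=\sum_x\pi_xW_1(\nu_x,\nu),$$
the average distance by which the genotype moves the response distribution. It vanishes almost surely exactly when $X\perp Y\mid Z$.

Given predictors $X_1,\dots,X_p$, the goal is to recover $\mathcal A=\{j:X_j\not\perp Y\mid Z\}$. We ask which utilities must be positive on $\mathcal A$, and how large they must be.

## 3. Methods

### 3.1. Functions of the distance

We use two local conditions on the response space.

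**(A1) Creased cone.** There are $R\in(0,\pi/4]$, a set $L$, a function $\theta:L\times L\to[0,\pi]$ vanishing on the diagonal, and points $y(t,\xi)\in\mathcal Y$ for $0<t<R$ and $\xi\in L$, with the following two properties.

(a) All distances $\rho=\rho(y(s,\xi),y(t,\xi'))$ obey the same one of the two laws of cosines
$$\rho^2=s^2+t^2-2st\cos\theta,\qquad\cos\rho=\cos s\cos t+\sin s\sin t\cos\theta,$$
where $\theta=\theta(\xi,\xi')$.

(b) There are $\theta_0\in(0,\pi)$, $\lambda\ne0$ and, for each small $\epsilon>0$, elements $\xi,\xi',\zeta,\zeta'\in L$ such that $\theta(\xi,\xi')$ and $\theta(\zeta,\zeta')$ are $O(\epsilon)$, the four angles below are $\theta_0+O(\epsilon)$, and
$$\cos\theta(\xi,\zeta)-\cos\theta(\xi',\zeta)-\cos\theta(\xi,\zeta')+\cos\theta(\xi',\zeta')=\lambda\epsilon+o(\epsilon).\tag{1}$$

**(A2) Branching.** $\mathcal Y$ contains an isometric copy of $T\times B$, where $T$ consists of three segments glued at one endpoint, $B$ is a planar disc, and squared distances add.

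For a smooth angle function, the left side of (1) would be $O(\epsilon^2)$. A term of order $\epsilon$ appears when the best alignment of two objects jumps. Condition (A2) appears where a tree can be resolved in three ways.

**Theorem 1.** *If $\mathcal Y$ is connected and satisfies (A1) or (A2), then every admissible function on $\mathcal Y$ is trivial.*

No smoothness, monotonicity or decay of $\phi$ is assumed. In particular, the theorem covers compactly supported kernels and kernels with an arbitrarily poor modulus of continuity at zero.

**Theorem 2.** *The following statements hold.*

*(i) For $k\ge3$, the shape space $\Sigma_m^k$ carries a nontrivial admissible function if and only if $m\le2$ or $k=3$.*

*(ii) Size-and-shape space with $k\ge3$, Bures–Wasserstein space and quadratic Wasserstein space carry one if and only if $m=1$.*

*(iii) Elastic shape space carries none, nor does tree space with at least five leaves.*

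*(iv) An orbit space with an ambiguous alignment carries none. For finite $H$, the space $\mathbb R^N/H$ carries one if and only if $H$ is generated by reflections.*

Admissibility passes from a dense subset to the whole space. Discarding degenerate shapes or singular matrices therefore changes nothing. Theorem 2 also implies that these spaces support no isotropic Gaussian field with continuous covariance, apart from a random constant. The planar landmark kernel is an exception that disappears when one adds a third coordinate, retains size, or allows reparametrization.

### 3.2. Conditional ball covariance

Ball covariance compares distances within triples of observations, so Theorem 1 does not constrain it. We bound it from below under one condition.

**(A3) Doubling.** $\mathcal Y$ has diameter at most 1. For some $\Lambda\ge2$ and all $r>0$, each closed ball of radius $8r$ contains at most $\Lambda$ points whose pairwise distances exceed $r$.

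After rescaling, (A3) holds on every closed bounded subset of a landmark shape space, a Euclidean orbit space, Bures–Wasserstein space or tree space. In the first three cases, separated points of a ball lift to separated points of a ball in a sphere or Euclidean space. Tree space is a finite union of Euclidean orthants.

**Theorem 3.** *Assume (A3), and put $\gamma=144\Lambda\log\Lambda$. For every law of $(X,Y,Z)$, almost surely,*
$$\mathcal V^2(X,Y|Z)\ \ge\ \frac1{3q^4}\Big\{\frac{\mathcal W(X,Y|Z)}6\Big\}^{\gamma}.$$

The theorem needs no density, no restriction on ties and no lower bound on allele frequencies. Its exponent is large because the geometry is arbitrary. On the space used for corpus callosum outlines, we can locate the best exponent almost exactly.

**Theorem 4.** *(i) Let $\mathcal Y=\Sigma_2^k$ with $k\ge4$, of dimension $d=2k-4$. If all genotype probabilities are at least $\pi_*>0$, then*
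$$\mathcal V^2(X,Y|Z)\ge c(k,\pi_*)\,\mathcal W(X,Y|Z)^{3d},\qquad c(k,\pi_*)>0.$$

*(ii) Let $\mathcal Y$ be a Riemannian manifold of dimension $d\ge2$, and fix a nondegenerate genotype distribution. There are constants $c,C>0$ and, for every small $\delta>0$, a joint law with $\mathcal W\ge c\delta$ and $\mathcal V^2\le C\delta^{3d-3}$.*

The proof of (i) shows that Laplace kernels of the sine of the distance, optimized over bandwidth, attain the exponent $d$. So where such kernels exist, ball covariance pays roughly a cube in the worst case. Its advantage is that it still works where they do not exist.

## 4. Screening of Shape-Valued Responses

Theorem 2 turns into a failure of sure screening that no sample size can repair.

**Corollary 1.** *Let $\mathcal Y$ be one of the spaces in Theorem 2 that carry no nontrivial admissible function. Fix a continuous $\phi$, a function $\ell$ and a nondegenerate genotype distribution. There is a law with $X\not\perp Y\mid Z$ and $\mathcal K_{\ell,\phi}(X,Y|Z)=0$ almost surely. If $\phi$ is nontrivial and $\ell(x,x')=|x-x'|$, there is also a law with $\mathcal K_{\ell,\phi}(X,Y|Z)<0$.*

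In the last case, the active SNP has a smaller population utility than every inactive one.

Under (A3), Theorem 3 gives the opposite conclusion for ball covariance. Put $\omega_j=E\,\mathcal W(X_j,Y|Z)$. The global conditional ball correlation $\tau_j$ of Gao et al. (2025) is the expectation of $\mathcal V^2(X_j,Y|Z)$ divided by a normalizer that is at most 1. When the normalizer vanishes, so does the numerator. Jensen's inequality therefore gives
$$\tau_j\ \ge\ E\,\mathcal V^2(X_j,Y|Z)\ \ge\ (\omega_j/6)^\gamma/(3q^4).\tag{2}$$
Their minimum-signal condition thus follows from a lower bound on how far each active SNP moves the response distribution.

We record a finite-sample version for a conditioning variable with $J$ values, such as age group crossed with diagnosis. Given $n$ independent observations, let $\hat v_j$ be the average of the within-stratum empirical ball covariances, weighted by stratum size.

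**Corollary 2.** *Assume (A3) and $\min_{j\in\mathcal A}\omega_j\ge\delta>0$. Put $v_*=(\delta/6)^\gamma/(3q^4)$. If $n\ge180J/v_*$, then*
$$P\big(\{j:\hat v_j>v_*/2\}=\mathcal A\big)\ge1-4p\exp(-nv_*^2/2592).$$

Exact recovery therefore needs a sample size that is logarithmic in $p$ and polynomial in $1/\delta$, uniformly over all response distributions.

## 5. Conclusion and Discussion

On spatial shapes, Bures–Wasserstein covariance matrices and trees, the failure of negative type cannot be repaired by a continuous transformation of the distance. On bounded parts of the same spaces, conditional ball covariance detects every genotype effect with a uniform polynomial guarantee.

These results have limits. Theorem 1 does not exclude kernels that use more than the distance between their two arguments, such as the reference-measure embedding of Tan, Li and Xue (2026). Nor does it apply to data known to lie in a small region that avoids both geometric patterns. Tree space with four leaves is undecided. Theorem 3 covers neither continuous predictors nor the infinite-dimensional elastic and Wasserstein spaces, and we do not know the best exponent for spatial shapes.

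## Appendix

### A. Proof of Theorem 1

Let $\phi$ be admissible, and subtract a constant so that $\phi(0)=0$. By Schoenberg (1938), there is a map $\Phi$ from $\mathcal Y$ to a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=\phi(\rho(y,y'))$. It is continuous. For compactly supported signed measures $\sigma,\sigma'$ of total mass zero,
$$2\Big\langle\int\Phi\,d\sigma,\int\Phi\,d\sigma'\Big\rangle=-\iint\phi(\rho)\,d\sigma\,d\sigma'.\tag{3}$$
It suffices to show that $\phi$ vanishes near zero. Then $\Phi$ is locally constant, and hence constant.

**The case (A1).** Put $c(u)=u$ for the first law of cosines and $c(u)=2\sin(u/2)$ for the second. With $U=c(s-t)$ and $V=c(s+t)$, both laws read
$$c(\rho)=\varrho_\theta(U,V):=\{U^2\cos^2(\theta/2)+V^2\sin^2(\theta/2)\}^{1/2}.$$
The map $(s,t)\mapsto(U,V)$ is a diffeomorphism from $(0,R)^2$ onto an open set $\Omega\subset\{|U|<V\}$. Choose a bounded continuous $\psi$ on $[0,\infty)$ with $\psi(c(r))=\phi(r)$ for $0\le r\le2R$. For $b\in C_c^\infty((0,R)^2)$, define
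$$G_b(\theta)=\iint b(s,t)\,\psi(\varrho_\theta)\,ds\,dt=\iint w(U,V)\,\psi(\varrho_\theta)\,dU\,dV,$$
where $w\in C_c^\infty(\Omega)$ is $b$ times the Jacobian.

*Step 1: $G_b(\theta)-G_b(0)=o(\theta)$ as $\theta\downarrow0$.* Taking $U\cos(\theta/2)$ as the new variable changes $w$ by $O(\theta^2)$, uniformly and within a bounded set. With $\beta=V\sin(\theta/2)$, it therefore suffices to prove, uniformly in $V$, that
$$\int_0^\infty w(U,V)\{\psi(\sqrt{U^2+\beta^2})-\psi(U)\}\,dU=o(\beta).$$
The half-line $U<0$ is treated in the same way.

The range $U\le\sqrt3\beta$ in the first term and the range $U\le2\beta$ in the second contribute $O(\beta\sup_{[0,2\beta]}|\psi|)=o(\beta)$. Substitute $r=\sqrt{U^2+\beta^2}$ in the rest of the first term. What remains is
$$\int_{2\beta}^\infty\Big\{w\big(\sqrt{r^2-\beta^2},V\big)\frac r{\sqrt{r^2-\beta^2}}-w(r,V)\Big\}\psi(r)\,dr.$$
Since $w$ is Lipschitz and has bounded support, the expression in braces is $O(\beta^2/r^2)$. The integral is thus at most $C\beta\int_2^\infty|\psi(\beta u)|u^{-2}du$ in absolute value. This is $o(\beta)$ by dominated convergence.

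*Step 2: $G_b$ is continuously differentiable on $(0,\pi)$.* Direct differentiation gives $\partial_\theta\varrho_\theta=M_\theta\,\partial_V\varrho_\theta$, where
$$M_\theta=\frac{V^2-U^2}{2V}\cot\frac\theta2$$
is smooth and positive on $\Omega$. For smooth $\psi$, integration by parts yields
$$G_b'(\theta)=-\iint\psi(\varrho_\theta)\,\partial_V(M_\theta w)\,dU\,dV.\tag{4}$$
Now approximate a continuous $\psi$ uniformly on bounded sets by smooth functions. Both $G_b$ and the right side of (4) converge locally uniformly in $\theta$. Hence (4) holds for our $\psi$.

*Step 3: $G_b'(\theta_0)=0$.* First take $b(s,t)=a(s)a(t)$ with $a\in C_c^\infty(0,R)$. Put $\Psi(\xi)=\int a(t)\Phi(y(t,\xi))\,dt$. By (3) and Step 1,
$$\|\Psi(\xi)-\Psi(\xi')\|^2=G_b(\theta(\xi,\xi'))-G_b(0)=o(\epsilon),$$
and likewise for $\zeta,\zeta'$. By (3) again,
$$G_b(\theta(\xi,\zeta))-G_b(\theta(\xi',\zeta))-G_b(\theta(\xi,\zeta'))+G_b(\theta(\xi',\zeta'))=-2\langle\Psi(\xi)-\Psi(\xi'),\Psi(\zeta)-\Psi(\zeta')\rangle.$$
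The right side is $o(\epsilon)$ by the Cauchy–Schwarz inequality. By Step 2 and (1), the left side is $-\lambda\epsilon\,G_b'(\theta_0)/\sin\theta_0+o(\epsilon)$. Thus $G_b'(\theta_0)=0$.

Because $\varrho_\theta$ is symmetric in $(s,t)$, polarization extends this to all products $b(s,t)=a(s)\tilde a(t)$. Their span is dense in $C_c^\infty((0,R)^2)$, and (4) is continuous in $b$. The conclusion therefore holds for every $b$.

*Step 4: conclusion.* As $b$ varies, $M_{\theta_0}w$ runs through $C_c^\infty(\Omega)$. By (4), the continuous function $\psi(\varrho_{\theta_0})$ has zero distributional derivative in $V$. It is therefore constant on every vertical segment of $\Omega$. On the segment $U=0$, $0<V<c(2R)$, it equals $\psi(V\sin(\theta_0/2))$. Letting $V\downarrow0$ shows that $\psi$, and hence $\phi$, vanishes near zero.

**The case (A2).** Let $a$ be a smooth radial probability density with compact support inside $B$, which we centre at $0$. For $t\in T$, put $\Psi(t)=\int a(z)\Phi(t,z)\,dz$. Write $(a*a)(u)=F(|u|^2)$. The function $F$ is $C^1$ on $[0,\infty)$, because $a*a$ is smooth and radial.

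If $t,t'$ are at distance $s$, then (3) gives $\|\Psi(t)-\Psi(t')\|^2=g(s):=G(s)-G(0)$, where
$$G(s)=\int_{\mathbb R^2}F(|u|^2)\,\phi\big(\sqrt{|u|^2+s^2}\big)\,du=2\pi\int_s^\infty F(r^2-s^2)\,\phi(r)\,r\,dr.$$
Differentiating,
$$G'(s)=-2\pi s\Big\{F(0)\phi(s)+2\int_s^\infty F'(r^2-s^2)\,\phi(r)\,r\,dr\Big\}.$$
The expression in braces has a finite limit as $s\downarrow0$. Hence $g(s)=As^2+o(s^2)$ for some $A\ge0$.

Take points $t_1,t_2,t_3$ on the three legs, at distance $s$ from the branch point $o$. Then
$$0\le\Big\|\sum_i\{\Psi(t_i)-\Psi(o)\}\Big\|^2=9g(s)-3g(2s)=-3As^2+o(s^2),$$
so $A=0$. The triangle inequality along one leg now gives $g(s)^{1/2}\le j\,g(s/j)^{1/2}\to0$ as $j\to\infty$. Thus $\Psi$ is constant along that leg. Letting $a$ concentrate at $0$ shows that $\Phi(\cdot,0)$ is constant there too. So $\phi$ vanishes near zero. ∎

### B. Proof of Theorem 2

All the spaces are connected. Whenever an increasing transform of $\rho$ is a Hilbert distance, its square is a nontrivial admissible function.

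We repeatedly use the set $L_0$ of unit vectors of a plane, with $\cos\theta(u,u')=|\langle u,u'\rangle|$. Take $\xi,\xi',\zeta,\zeta'$ at polar angles $0,\epsilon,\pi/2,\pi/2+\epsilon$. Then (A1)(b) holds with $\theta_0=\pi/2$ and $\lambda=-2$.

**(i)** Suppose $m\ge3$ and $k\ge4$. Let $e_i$ and $f_i$ be the standard bases of $\mathbb R^m$ and $\mathbb R^{k-1}$. For a unit vector $u\in\operatorname{span}(f_2,f_3)$, put
$$A(t,u)=\cos t\,e_1f_1^\top+\sin t\,e_2u^\top.$$
Then
$$\operatorname{tr}\{OA(t,u')A(s,u)^\top\}=O_{11}\cos s\cos t+O_{22}\sin s\sin t\,\langle u,u'\rangle.$$
The maximum over $SO(m)$ is $\cos s\cos t+\sin s\sin t\,|\langle u,u'\rangle|$. It is attained at the identity or at $\operatorname{diag}(1,-1,-1,1,\dots,1)$. Thus (A1) holds with $L=L_0$.

Conversely, $\Sigma_1^k$ is a sphere, and $\Sigma_m^3$ is a hemisphere for $m\ge3$ (Kendall, 1984). On these spaces we use the chordal distance. For $m=2$, represent a shape by a unit vector $z\in\mathbb C^{k-1}$. Then
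$$\|zz^*-z'z'^*\|=\sqrt2\sin\rho(z,z').\tag{5}$$

**(ii)** Let $m\ge2$, and let $u$ range over a plane. In the three spaces take, respectively, the configurations $e_1u^\top$, the matrices $uu^\top$, and the measures $(\delta_u+\delta_{-u})/2$. In each case
$$\rho^2=|u|^2+|u'|^2-2|\langle u,u'\rangle|,$$
so (A1) holds with $L=L_0$. For $m=1$, the spaces embed isometrically in Hilbert space through the identity, the square root and the quantile function.

**(iii)** Tree space with $N$ leaves is made of orthants of dimension $N-2$, and each face of codimension one lies in exactly three of them. Near an interior point of such a face, the space is a product of three glued segments with a ball of dimension $N-3$. This gives (A2) for $N\ge5$.

For elastic shapes, take unit vectors $e_0,e_1,e_2$ in the plane at mutual angles $2\pi/3$. For $0<t<1/20$ and $0<a<\pi/2$, consider edges in these directions with respective lengths
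$$\cos^2t,\qquad\sin^2t\cos^2a,\qquad\sin^2t\sin^2a.$$
Join them in the order $0,1,2$ to get a first family of polygons, and in the order $0,2,1$ to get a second. Under arc length, the square-root velocity is the unit tangent. We compare two polygons with parameters $(s,a)$ and $(t,a')$.

If the rotation angle exceeds $\pi/6$, the matching integral is at most $\sqrt3/2+\sin s+\sin t$. This is less than $\cos s\cos t$.

Otherwise $\langle e_i,Oe_j\rangle\le0$ for $i\ne j$, so only edges with equal labels contribute positively. By the Cauchy–Schwarz inequality, such a pair contributes at most the geometric mean of its two lengths. If the polygons belong to different families, an increasing $\Gamma$ cannot match both the edges labelled 1 and the edges labelled 2. The resulting upper bounds are approached by taking $O$ to be the identity, matching the chosen edges linearly, and matching the remaining edges to vanishingly short intervals.

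The spherical law of cosines therefore holds, with
$$\cos\theta=\begin{cases}\cos(a-a')&\text{within a family},\\ \max(\cos a\cos a',\ \sin a\sin a')&\text{between families}.\end{cases}$$
Take $\xi,\xi'$ in the first family with $a=\pi/4,\ \pi/4+\epsilon$. Take $\zeta,\zeta'$ in the second with $a'=\pi/4,\ \pi/4-\epsilon$. Up to $O(\epsilon^2)$, the four cosines in (1) are $1/2$, $(1+\epsilon)/2$, $(1+\epsilon)/2$ and $1/2$. Thus (A1) holds with $\theta_0=\pi/3$ and $\lambda=-1$.

**(iv)** Let $L$ be the unit sphere, with $\cos\theta(x,y)=\max_h\langle x,hy\rangle$. The points $tx$ obey the flat law of cosines.

Let $x,y,h_1,h_2$ be an ambiguous alignment, and let $\mathcal H$ be the compact set of maximizers. The angle $\theta_0=\theta(x,y)$ lies in $(0,\pi)$, because otherwise $h_1y=h_2y=\pm x$. The one-sided derivative of a maximum over a compact set gives
$$\max_{h\in H}\langle x+\epsilon u,h(y+\epsilon v)\rangle=\cos\theta_0+\epsilon P(u,v)+o(\epsilon),$$
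where $P(u,v)=\max_{h\in\mathcal H}\{\langle u,hy\rangle+\langle h^{-1}x,v\rangle\}$.

Choose $u=h_1y$ and $v=h_2^{-1}x$. Then $P(u,0)=P(0,v)=1$. The equality $P(u,v)=2$ would require an element of $h_1H_y\cap H_xh_2$, and this set is empty. Hence $P(u,v)<2$.

Put $\xi=x$ and $\zeta=y$, and let $\xi',\zeta'$ be the normalizations of $x+\epsilon u$ and $y+\epsilon v$. The first-order effects of normalization cancel in (1). So (A1) holds with $\lambda=P(u,v)-2$.

Now let $H$ be finite, and suppose there is no ambiguous alignment. Choose a unit vector $x$ with trivial stabilizer. The translates of
$$C=\{y:\langle x,y\rangle\ge\langle hx,y\rangle\text{ for all }h\in H\}$$
tile $\mathbb R^N$. Any two cells are linked by a chain of cells sharing facets, so $H$ is generated by those $h$ for which $C\cap hC$ is a facet. For $y$ in that facet, both the identity and $h^{-1}$ are optimal alignments. Since $H_x$ is trivial, $h\in H_y$. Thus $h$ fixes a hyperplane and is a reflection.

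Conversely, the quotient by a finite reflection group is isometric to a closed chamber in $\mathbb R^N$. ∎

### C. Proof of Theorem 3

Fix the value of $Z$. For probability measures $\alpha,\beta$, put
$$D(y)=\sup_{r\ge0}(\alpha-\beta)(\bar B(y,r)),\qquad\Delta(\alpha,\beta)=\int D\,d\alpha.$$
The function $D$ takes values in $[0,1]$. It is Borel, since the supremum may be restricted to rational radii.

**Lemma 1.** *On any Polish space, $\pi_x^4\,\Delta(\nu_x,\nu)^3\le3\mathcal V^2$ for every $x$.*

*Proof.* Take $\alpha=\nu_x$ and $\beta=\nu$. Let $F_1,F_2$ be the distribution functions of $\rho(y,\cdot)$ under $\alpha,\beta$, and let $Q$ be the quantile function of $F_1$. Suppose $F_2(r)<u<F_1(r)$. Then $Q(u)\le r$, so $(F_1-F_2)(Q(u))\ge u-F_2(r)$. Integrating the square over $u$ and optimizing over $r$ gives
$$\int(F_1-F_2)^2\,dF_1\ge D(y)^3/3.$$

In the definition of $\mathcal V^2$, retain only the pairs whose genotypes both equal $x$. The genotype ball is then $\{x\}$, and $\Xi(\{x\}\times B)=\pi_x(\nu_x-\nu)(B)$. Hence $3\mathcal V^2\ge\pi_x^4\int D^3\,d\nu_x$. Jensen's inequality completes the proof. ∎

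**Lemma 2.** *Under (A3), $W_1(\alpha,\beta)\le6\,\Delta(\alpha,\beta)^{3/\gamma}$.*

*Proof.* Let $g_0$ be 1-Lipschitz. After adding a constant, we may assume $1\le g_0\le2$. Fix an integer $I\ge0$, and put $\eta=\Lambda^{-2I}$ and $r_i=8^{-i}$. We construct positive functions $g_0\ge g_1\ge\dots\ge g_I$ satisfying
$$g_i(y)\le\{1+\rho(y,y')/r_i\}\,g_i(y')\quad\text{for all }y,y'.\tag{6}$$
This holds for $i=0$.

Given $g_i$, take a maximal set of points whose pairwise distances exceed $r_i$. Iterating (A3) shows that it has at most $\Lambda^i$ points. Partition $\mathcal Y$ into Borel cells, one for each point and lying within distance $r_i$ of it.

Call a cell $E$ *heavy* if $\alpha(E)>\eta$. In each heavy cell, choose $y_E$ with $D(y_E)\le\eta^{-1}\int_ED\,d\alpha$. Define
$$\varphi_E=\frac1{r_i}\int_{2r_i}^{3r_i}\mathbf 1_{\bar B(y_E,r)}\,dr,\qquad c_E=\frac1{2\Lambda}\inf_{\bar B(y_E,3r_i)}g_i,\qquad g_{i+1}=g_i-\sum_{E\text{ heavy}}c_E\varphi_E.$$
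Each $\varphi_E$ equals 1 on $E$ and is $1/r_i$-Lipschitz. By (A3), at most $\Lambda$ of these functions are nonzero at any point. Consequently $g_i/2\le g_{i+1}\le g_i$. Moreover,
$$g_{i+1}(y)-g_{i+1}(y')\le\frac{\rho(y,y')}{r_i}\Big\{g_i(y')+\sum_{E:\,\varphi_E(y')>0}c_E\Big\}\le\frac{3\rho(y,y')}{r_i}\,g_{i+1}(y').$$
This proves (6) at the next step.

If $y$ lies in a heavy cell $E$, every point of $\bar B(y_E,3r_i)$ is within $5r_i$ of $y$. Then (6) gives $c_E\ge g_i(y)/(12\Lambda)$, and so
$$g_{i+1}(y)\le\{1-1/(12\Lambda)\}\,g_i(y).$$
The points that lie in a non-heavy cell at some step have total $\alpha$-mass at most $\eta\Lambda^I$. Hence
$$\int g_I\,d(\alpha-\beta)\le\int g_I\,d\alpha\le2e^{-I/(12\Lambda)}+2\Lambda^{-I}.$$
Also $c_E\le1$ and $\int\varphi_E\,d(\alpha-\beta)\le D(y_E)$. Writing $\Delta=\Delta(\alpha,\beta)$, we get
$$\int(g_0-g_I)\,d(\alpha-\beta)\le I\Delta/\eta\le\Lambda^{3I}\Delta.$$

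If $\Delta=0$, let $I\to\infty$. Otherwise take $I=\lfloor\log(1/\Delta)/(4\log\Lambda)\rfloor$, so that $\Lambda^{3I}\Delta\le\Lambda^{-I}\le e^{-I/(12\Lambda)}$. Adding the two bounds gives
$$W_1(\alpha,\beta)\le5e^{-I/(12\Lambda)}\le6\,\Delta^{1/(48\Lambda\log\Lambda)}.\qquad∎$$

The two lemmas give $\pi_xW_1(\nu_x,\nu)\le6\,\pi_x^{1-4/\gamma}(3\mathcal V^2)^{1/\gamma}$. By concavity, $\sum_x\pi_x^{1-4/\gamma}\le q^{4/\gamma}$. Summing over $x$ proves Theorem 3. ∎

### D. Proof of Theorem 4

**(i)** By (5), we may regard $\mathcal Y$ as a compact $d$-dimensional submanifold of some $\mathbb R^N$. The Euclidean distance is then an increasing function of $\rho$ and is comparable to $\rho$. Constants below depend only on $k$ and $\pi_*$.

Let $K_r(y,y')=e^{-|y-y'|/r}$, and write $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ for the associated inner product and norm on measures. The function $K_r(y,\cdot)$ is an average of indicators of closed $\rho$-balls centred at $y$. Using $\sum_x\pi_x(\nu_x-\nu)=0$ and Lemma 1, we obtain
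$$\sum_x\pi_x\|\nu_x-\nu\|_r^2=\sum_x\pi_x\langle\nu_x,\nu_x-\nu\rangle_r\le\sum_x\pi_x\Delta(\nu_x,\nu)\le C(\mathcal V^2)^{1/3}.$$
Fix $x$, and put $\sigma=\nu_x-\nu$ and $S=\sup_r\|\sigma\|_r$. Then $S^2\le C(\mathcal V^2)^{1/3}$. It remains to prove $W_1(\nu_x,\nu)\le CS^{2/d}$.

The Fourier transform of $e^{-|y|/r}$ is a constant multiple of $r^N(1+r^2|\xi|^2)^{-(N+1)/2}$. By the Cauchy–Schwarz inequality, every $u\in C_c^\infty(\mathbb R^N)$ satisfies
$$\Big|\int u\,d\sigma\Big|^2\le CS^2r^{-N}\sum_{|a|\le N+1}r^{2|a|}\|\partial^au\|_{L^2}^2.\tag{7}$$

Let $g$ be 1-Lipschitz on $\mathcal Y$ and vanish at one point. Extend it to a $C$-Lipschitz function on $\mathbb R^N$, and let $g_r$ be its mollification at scale $r$. For dyadic $r\le1$, the derivatives of order $j$ of $g_{r/2}-g_r$ are $O(r^{1-j})$.

Multiply this difference by a cutoff that equals 1 on $\mathcal Y$, is supported in the $r$-neighbourhood of $\mathcal Y$, and has derivatives of order $j$ of size $O(r^{-j})$. That neighbourhood has volume $O(r^{N-d})$. Thus (7) gives
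$$\Big|\int(g_{r/2}-g_r)\,d\sigma\Big|\le CSr^{1-d/2}.$$
In the same way, $|\int g_1\,d\sigma|\le CS$. Finally, $|g-g_\epsilon|\le C\epsilon$. Since $d\ge4$, summing over dyadic scales gives
$$W_1(\nu_x,\nu)\le C(\epsilon+S\epsilon^{1-d/2})\qquad\text{for }0<\epsilon\le1.$$
Choose $\epsilon=\min(1,S^{2/d})$, or let $\epsilon\downarrow0$ if $S=0$. ∎

**(ii)** We use the following construction, here and in Appendix E. Choose a nonzero function $\chi$ on the genotypes with $|\chi|\le1$ and $\sum_x\pi_x\chi(x)=0$. Given a signed measure $\sigma$ of total mass zero for which $|\sigma|$ is a probability, take $Z$ independent of $(X,Y)$ and set
$$\nu_x=|\sigma|+\chi(x)\sigma.\tag{8}$$
Then $\nu=|\sigma|$ and $\Xi=(\chi\pi)\otimes\sigma$.

Work in a small chart $(u,w)\in\mathbb R\times\mathbb R^{d-1}$ in which $\rho^2$ is smooth. Let $f$ be a smooth probability density on $\mathbb R^{d-1}$ with sufficiently small support. Let $\lambda_u$ be the law of $(u,W)$, where $W$ has density $f$. Put
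$$\sigma=4^{-d}\sum_{j=0}^{2d}(-1)^j\binom{2d}j\lambda_{j\delta}.$$
Its positive and negative parts each have mass $1/2$, and their supports are at distance at least $c\delta$. Hence $\mathcal W\ge c\delta$, after changing $c$. Also $\nu(\bar B(y,r))\le Cr^{d-1}$ for all $r$.

Fix $y=(u_0,w_0)$ in the support of $\nu$, and put $h(u)=\lambda_u(\bar B(y,r))$. The function
$$(r,y,v,z)\mapsto r^{-2}\rho^2\big(y,(u_0+rv,\ w_0+rz)\big)$$
extends smoothly to $r=0$, where it is a positive definite quadratic form in $(v,z)$. Thus, for small $r$ and $|v|\le c_0$, its unit sublevel set in $z$ is a smooth convex body with the origin in its interior. By the implicit function theorem, the radial function of this body is smooth in all parameters.

Integrating $f$ in polar coordinates gives $h(u)=r^{d-1}\tilde h((u-u_0)/r)$. The derivatives of $\tilde h$ up to order $2d$ are bounded on $[-c_0,c_0]$, uniformly in $y$ and small $r$. All distances within the support of $\nu$ are small enough for this to apply.

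Now $\sigma(\bar B(y,r))$ is a multiple of a finite difference of $h$ of order $2d$ and step $\delta$. With $r_*=2d\delta/c_0$, it follows that
$$|\sigma(\bar B(y,r))|\le\begin{cases}C\delta^{d-1},&r\le r_*,\\ C\delta^{2d}r^{-d-1},&r>r_*.\end{cases}$$
Splitting the radii into dyadic ranges, we conclude that
$$\mathcal V^2\le\iint\sigma\big(\bar B(y,\rho(y,y'))\big)^2\,\nu(dy')\,\nu(dy)\le C\delta^{3d-3}\sum_{i\ge0}2^{-i(d+3)}.\qquad∎$$

### E. Proofs of the corollaries

**Corollary 1.** For finitely supported $\sigma$ of total mass zero, put $e(\sigma)=\iint\phi(\rho)\,d\sigma\,d\sigma$. If $\phi$ is trivial, then $e$ vanishes identically. Otherwise neither $\phi$ nor $-\phi$ is admissible, so $e$ takes both signs. Two measures on which it has opposite signs are linearly independent. The segment joining them therefore contains a nonzero $\sigma$ with $e(\sigma)=0$.

Normalize $\sigma$ and use (8). Then $X\not\perp Y\mid Z$, and
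$$\mathcal K_{\ell,\phi}=e(\sigma)\sum_{x,x'}\ell(x,x')\,\chi(x)\chi(x')\,\pi_x\pi_{x'}=0.$$
For $\ell(x,x')=|x-x'|$, the double sum is strictly negative. Choosing $e(\sigma)>0$ instead gives the second claim. ∎

**Corollary 2.** Put $v_j=E\,\mathcal V^2(X_j,Y|Z)$. This is zero for $j\notin\mathcal A$, and at least $v_*$ for $j\in\mathcal A$ by (2).

Let $\delta_i^X$ and $\delta_i^Y$ indicate that observation $i$ lies in the balls determined by observations 1 and 2. Ball covariance is the expectation of
$$\delta_3^X(\delta_3^Y-\delta_4^Y)\,\delta_5^X(\delta_5^Y-\delta_6^Y),$$
a function of six independent observations that is bounded by 1 in absolute value.

Condition on the stratum labels $Z_1,\dots,Z_n$. In a stratum of size $n_z$, at most a fraction $15/n_z$ of the index tuples contain a repetition. Hence the conditional mean of $\hat v_j$ is within $30J/n\le v_*/6$ of
$$\bar v_j=n^{-1}\sum_i\mathcal V^2(X_j,Y|Z=Z_i).$$
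Changing one observation within its stratum changes $\hat v_j$ by at most $12/n$. Apply McDiarmid's inequality to $\hat v_j$ and Hoeffding's inequality to $\bar v_j$, each with deviation $v_*/6$. This gives
$$P(|\hat v_j-v_j|\ge v_*/2)\le4\exp(-nv_*^2/2592).$$
A union bound over $j$ finishes the proof. ∎
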